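\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\sC}{\mathsf{C}}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\body}{body}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}

\title{How long do the Brownian sheets of a Wigner matrix last?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Banerjee's operator limit of an $n\times n$ Wigner matrix, the sums over self-avoiding paths of each fixed length $l$ give rise to a Brownian sheet. We determine how fast $l$ may grow with $n$. Assume that the entries are real, i.i.d., and have all moments, and let $l\to\infty$. We prove that the variance-normalized path sums converge to the symmetrized Brownian sheet, in finite dimensional distributions, if and only if $l=o(n)$. Signed cycles are asymptotically Gaussian in the same range. The limit theorem holds far beyond the convergence of moments: the fourth moment of the path sums diverges when $Cn^{1/3}(\log n)^{2/3}\le l=o(n)$.
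\end{abstract}
\maketitle

\section{Introduction}
Sums over paths have been a basic tool of random matrix theory since Wigner's proof of the semicircular law. In the operator limit of Banerjee \cite{Ban25} they are the building blocks of the limit itself. For a Wigner matrix $W_n$, let $\xi^l_{ij}$ be the sum, over all self-avoiding paths of length $l$ from $i$ to $j$, of the product of the entries along the path. Using the combinatorics of \cite{AZ}, Banerjee shows that for fixed $l$ the partial sums of this array converge to a symmetrized Brownian sheet, and that different lengths give independent sheets. His limiting Hilbert space is built from this infinite sequence of sheets.

A matrix of dimension $n$ has only $n-1$ such arrays. This raises the question of how many of them behave like Brownian sheets. There are two natural guesses for the length at which the approximation fails. At $l\asymp n^{1/3}$, non-backtracking paths begin to detect the fluctuations of the spectral edge \cite{FS}. At $l\asymp n^{1/2}$, self-avoidance becomes a real constraint. We show that neither guess is right: the sheet persists exactly as long as $l=o(n)$. The first scale does matter for moments, which explode just beyond it. Hence the method of moments, applied to the path sums themselves, cannot prove the result.

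The closest earlier results known to us, besides \cite{Ban25}, concern signed cycles, which are the closed analogues of $\xi^l$. They appear in the work of Aizenman, Lebowitz and Ruelle \cite{ALR}. Banerjee \cite{Ban18} and Banerjee and Ma \cite{BM17,BM18} proved central limit theorems for signed cycles of growing length, in block models and spiked models, for lengths below the order $\log n$. Open self-avoiding paths describe the correlations of the Sherrington--Kirkpatrick model \cite{BSXY}, and gases of cycles describe $\alpha$-determinants \cite{KL}. In both of these works long paths are exponentially damped. Unsigned counts of Hamilton cycles have known limit laws \cite{Jan}, but those are governed by projections of low degree, which vanish for our sums. There are also central limit theorems for traces of powers of order $o(n^{2/3})$ \cite{SS} and for mesoscopic functions of $W_n$ \cite{CES}. They do not cover $\xi^l$, which is not a function of $W_n$ in the sense of functional calculus.

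Our proof changes the path sum by a random variable of small $L^2$ norm, in such a way that all moments of the result are asymptotically Gaussian. The change consists of two filters. The first acts on the length and removes the frequencies near $0$ and $\pi$, which correspond to the spectral edges. The second adds cycles with suitable weights, and removes a degenerate direction from the integral that computes the moments. This integral has a fixed dimension. It comes from the supersymmetric representation of self-avoiding walks due to McKane \cite{McK} and Parisi and Sourlas \cite{PS}; see \cite{BIS}, and \cite{BS} for the complete graph without disorder. The Gaussian decoupling and the separation of soft and stiff modes follow the supersymmetry method for disordered systems \cite{Efe}. The proof that the limit fails for $l\asymp n$ uses a correlation with $4$-cycles, in the spirit of small subgraph conditioning \cite{RW}.

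As in \cite{Ban25}, convergence of sheets is in finite dimensional distributions. We treat only real entries, and we do not identify a limit for $l\asymp n$.

\section{Notations and organization}
We use the following notations.
\begin{enumerate}
\item $(n)_k=n(n-1)\cdots(n-k+1)$ and $N_k=(n-2)_k/n^k$.
\item A \emph{test array} is a deterministic real array $A=(A_{ij})_{1\le i<j\le n}$. We write $\langle A,A'\rangle=\sum_{i<j}A_{ij}A'_{ij}$ and $|A|^2=\langle A,A\rangle$.
\item For $f,g\in\mathbb R^n$, $\langle f,g\rangle_n=\frac1n\sum_if(i)g(i)$.
\item Paths and cycles are self-avoiding and unoriented, and are identified with their edge sets. Cycles have length at least three.
\item $C$ and $c$ are positive constants independent of $n$, which may change from line to line.
\end{enumerate}
Section \ref{sec:def} defines the objects, Section \ref{sec:res} states the results, and Section \ref{sec:proofs} contains the proofs.

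\section{Wigner matrices and signed lines}\label{sec:def}
\begin{definition}\label{def:wig}
A Wigner matrix is a symmetric matrix $W_n=(x_{ij}/\sqrt n)$, where $(x_{ij})_{i<j}$ are i.i.d.\ real random variables. Their law does not depend on $n$, and it has mean $0$, variance $1$ and finite moments of all orders. The diagonal plays no role.
\end{definition}
For an edge set $\gamma$, put $x_\gamma=\prod_{e\in\gamma}x_e$ and $W_\gamma=n^{-|\gamma|/2}x_\gamma$. The variables $x_\gamma$ are orthonormal.

\begin{definition}
For $1\le l\le n-1$, the \emph{signed line} $\xi^l_{ij}$ is the sum of $W_\gamma$ over the paths with $l$ edges from $i$ to $j$, and $\xi^l_{ii}=0$. For a test array $A$, set
\[
\Xi_l(A)=\Big(\frac n{N_{l-1}}\Big)^{1/2}\sum_{i<j}A_{ij}\xi^l_{ij},\qquad
\Xi_l^\circ=\Big(\frac{2l}{(n)_l}\Big)^{1/2}\sum_{\gamma\text{ an $l$-cycle}}x_\gamma .
\]
We call $\Xi_l^\circ$, $l\ge3$, the \emph{signed cycle}. The \emph{sheet of length $l$} is
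\[
\Phi_{n,l}(s,t)=(nN_{l-1})^{-1/2}\sum_{i\le ns}\ \sum_{j\le nt}\xi^l_{ij},\qquad s,t\in[0,1].
\]
\end{definition}
By orthonormality, $\E\,\Xi_l(A)\Xi_{l'}(A')=\mathbb I_{l=l'}\langle A,A'\rangle$. The signed cycles are orthonormal, and they are orthogonal to all $\Xi_l(A)$. The factor $N_{l-1}$ tends to $1$ when $l=o(\sqrt n)$, so it does not appear in \cite{Ban25}.

The \emph{symmetrized Brownian sheet} is $\Phi(s,t)=(B(s,t)+B(t,s))/\sqrt2$, where $B$ is a standard Brownian sheet. For fixed $l$, \cite[Lemma 3]{Ban25} gives the convergence of $\Phi_{n,l}$ to $\Phi$.

\section{Convergence of long signed lines}\label{sec:res}
In all statements, $W_n$ is as in Definition \ref{def:wig}, and lengths and test arrays depend on $n$.

\begin{theorem}\label{thm:sheet}
Let $l\to\infty$ with $l\le n-1$. Then $\Phi_{n,l}$ converges to $\Phi$ in finite dimensional distributions if and only if $l/n\to0$.
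\end{theorem}

Sufficiency is a case of the next theorem, in which the test arrays need not be spread out. Call a fixed number of lengths \emph{admissible} if they tend to infinity, are $o(n)$, and have bounded ratios.

\begin{theorem}\label{thm:clt}
Let $l_1,\dots,l_m$ be admissible. Consider a random vector whose $a$th coordinate is either $\Xi^\circ_{l_a}$ or $\Xi_{l_a}(A_a)$ with $|A_a|=O(1)$. If its covariance matrix converges to $\Sigma$, then the vector converges in distribution to $N_m(0,\Sigma)$.
\end{theorem}

In particular, distinct admissible lengths give independent sheets, even when they differ by one. The notion of convergence in \cite{Ban25} also requires inner products to converge. This holds in the same range. Put $(\widehat B_lf)(i)=N_{l-1}^{-1/2}\sum_j\xi^l_{ij}f(j)$.

\begin{corollary}\label{cor:inner}
Let $l,l'$ be admissible, and let $f,g\in\mathbb R^n$ be deterministic with uniformly bounded entries. Then $\langle f,\widehat B_lg\rangle_n$ and $\langle\widehat B_lf,\widehat B_{l'}g\rangle_n-\mathbb I_{l=l'}\langle f,g\rangle_n$ tend to $0$ in $L^1$.
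\end{corollary}

\begin{theorem}\label{thm:moment}
Let $l/n^{1/3}\to\infty$ and $l=o(n)$. If $A$ has nonnegative entries and $|A|=1$, then for large $n$
\[
\E\,\Xi_l(A)^4\ge l^{-4}\exp\big(c\,l^{3/2}n^{-1/2}\big),
\]
where $c>0$ is absolute. In particular, there is an absolute $C$ such that $\E\,\Phi_{n,l}(1,1)^4\to\infty$ whenever $Cn^{1/3}(\log n)^{2/3}\le l=o(n)$.
\end{theorem}

\section{Proofs}\label{sec:proofs}
\subsection{Preliminaries}
We use the standard calculus of anticommuting variables; see \cite{BIS,Efe}. For an element $w$ of a Grassmann algebra, $\body w$ is its scalar part and $\|w\|$ is the sum of the absolute values of its coefficients. This norm is submultiplicative. For a vector or tensor we add the norms of the coordinates. In all estimates the number of generators is bounded, so that
\begin{equation}\label{eq:exp}
\|e^w\|\le Ce^{\Re\body w}\,(1+\|w-\body w\|)^C .
\end{equation}

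Let $V=V_0\oplus V_1=\mathbb C^{2|2}$. A vector $\phi$ has even coordinates $\phi^1,\phi^2$ and odd coordinates $\phi^3,\phi^4$. The form
\[
(\phi,\psi)=\phi^1\psi^1+\phi^2\psi^2+\phi^3\psi^4-\phi^4\psi^3
\]
is symmetric and takes even values. Matrices are even supermatrices, $T^*$ is the adjoint for this bilinear form, and $\str$ is the supertrace. Let $U=\mathrm{diag}(u,u,1,1)$. Let $\sC_u$ be the constant coefficient differential operator that sends a quadratic form $(\phi,T\phi)$ to $\str(UT)$. Then
\begin{equation}\label{eq:contract}
\sC_u\big[(v,\phi)(\phi,w)\big]=(v,Uw),\qquad \str U^j=2(u^j-1).
\end{equation}

The space $V^{\otimes d}$ carries the form determined by $(\otimes_i\phi_i,\otimes_i\psi_i)=\prod_i(\phi_i,\psi_i)$. It has equally many even and odd coordinates. We choose the even coordinates orthonormal. For $d=2$ we take the standard ones on $V_0\otimes V_0$ and any orthonormal ones on $V_1\otimes V_1$. Let $dY$ denote Lebesgue integration over real even coordinates together with Berezin integration over odd coordinates. With the right normalization,
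\begin{equation}\label{eq:gauss}
\int e^{-\mu(Y,Y)/2}\,dY=1\quad(\Re\mu>0),\qquad \int e^{-(Y,Y)/2+(J,Y)}\,dY=e^{(J,J)/2}.
\end{equation}

We identify $Y\in V\otimes V$ with a matrix by $(Y,\phi\otimes\psi)=(\phi,Y\psi)$. Then $(Y,Y')=\str(YY'^*)$. The body of $Y$ is block diagonal. Let $2\beta$ and $2\sigma$ be the contributions of its $V_0$ and $V_1$ blocks to $\body(Y,Y)$. Call $Y$ \emph{real} if its $V_0$ block has real body and $\sigma\ge0$. This holds when the even coordinates have real bodies. Passing to $Y^*$ preserves $\beta$, $\sigma$ and realness.

\begin{lemma}\label{lem:real}
For real $Y$ and $Y'$, we have $\body\frac12\str(UYU'Y^*)=\sigma+uu'\beta$. Moreover $\body\str(YY^*Y'Y'^*)$ is real and at least $-2\sigma\sigma'$.
\end{lemma}
\begin{proof}
The $V_0$ block of $\body YY^*$ is positive semidefinite with trace $2\beta$. The $V_1$ block is self-adjoint for a symplectic form in dimension two, so it is a scalar. Its supertrace is $2\sigma$, so this scalar is $-\sigma$. Both claims follow.
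\end{proof}

The space $V\otimes V$ has eight even and eight odd coordinates. For $\omega\in S^7$ and odd coordinates $\upsilon$, put $\Omega=(\sqrt{1-(\upsilon,\upsilon)}\,\omega,\upsilon)$. Then $\Omega$ is real, $\|\Omega\|\le C$ and $(\Omega,\Omega)=1$. Define
\[
\langle Q\rangle=c_0\int_{S^7}d\omega\int d\upsilon\,(1-(\upsilon,\upsilon))^3\,Q(\Omega).
\]
The next lemma is the polar coordinate formula, including its usual boundary term.

\begin{lemma}\label{lem:polar}
We have $\langle1\rangle=0$. For a suitable constant $c_0$ and every polynomial $Q$,
\[
\int Q(Y)e^{-(Y,Y)/2}dY=Q(0)+\int_0^\infty e^{-\rho}\big\langle Q(\sqrt{2\rho}\,\Omega)\big\rangle\frac{d\rho}\rho .
\]
\end{lemma}
\begin{proof}
The first claim holds because $(1-(\upsilon,\upsilon))^3$ has no term of degree eight. It gives the formula for constant $Q$. Next take a monomial of degree $d_0$ in the even and $8-2j$ in the odd coordinates, with total degree $d>0$. (If the degree in the odd coordinates is odd, both sides vanish.) Apart from a common angular and Berezin integral and fixed constants, the two sides are
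\[
2^{3+d_0/2}\,\Gamma(4+\tfrac{d_0}2)\frac{(-1/2)^j}{j!}\qquad\text{and}\qquad 2^{d/2}\,\Gamma(\tfrac d2)(-1)^j\binom{3+d_0/2}j .
\]
Since $d/2=4+d_0/2-j$, their ratio is always $1/2$.
\end{proof}

\subsection{The two filters}
We begin the proof of Theorem \ref{thm:clt}. We may assume $|A_a|\le1$. To each coordinate attach the integer $k=l-1$ for a line, or $k=l$ for a cycle. Choose integers $L\to\infty$ and a fixed $\Lambda$ such that all these $k$ lie in $[2L,(\Lambda-1)L]$. Put $\alpha=L/n$, so that $\alpha\to0$.

For a set $\mathcal C$ of vertex-disjoint cycles, let $w(\mathcal C)=\prod_{\gamma\in\mathcal C}2z^{|\gamma|}(u^{|\gamma|}-1)W_\gamma$. Define
\[
Z(z,u)=\sqrt n\sum_{i<j}A_{ij}\sum_{\gamma,\mathcal C}z^{m}(u^{m}-1)W_\gamma\,w(\mathcal C)
\qquad\text{or}\qquad Z(z,u)=\sqrt L\sum_{\mathcal C}w(\mathcal C),
\]
for a line or a cycle respectively. In the first sum, $\gamma$ is a path from $i$ to $j$, $m$ is its number of interior vertices, and $\mathcal C$ is vertex-disjoint from $\gamma$. For $f:\mathbb Z\to\mathbb R$, let $Z_k[f]$ be obtained from the coefficient of $z^k$ by replacing each $u^t$ with $f(t)$.

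For $f_*(t)=t/L$ this operation is $L^{-1}\partial_u|_{u=1}$, which keeps only the configurations with one component. Hence $N_k^{-1/2}Z_k[f_*]$ equals $(k/L)\,\Xi_{k+1}(A)$ for a line, and $(1+o(1))\sqrt{2k/L}\,\Xi_k^\circ$ for a cycle. These factors are bounded above and below. Passing to subsequences, it suffices to prove the theorem for the variables $N_k^{-1/2}Z_k[f_*]$.

\begin{lemma}\label{lem:L2}
Let $\Delta f(t)=f(t+1)-f(t)$. For $L\le k\le\Lambda L$ and large $n$,
\[
\E\,Z_k[f]^2\le C_\Lambda N_k\sum_{t=0}^k\Big(L\,(\Delta f(t))^2+L^2(t+1)(\Delta^2f(t))^2\Big).
\]
\end{lemma}
\begin{proof}
Consider a line. Distinct configurations are orthogonal. Given the endpoints, there are $(n-2)_k/\prod_j(2j)^{c_j}c_j!$ configurations with $m$ interior path vertices and $c_j$ cycles of length $j$, where $m+\sum jc_j=k$. Thus $\E Z_k[f]^2$ is a sum of nonnegative terms indexed by $m$ and $(c_j)_{j\ge3}$. It can only increase if we also allow $j=1,2$. Put
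\[
g(s)=\exp\sum_{j\ge1}\frac{s^j}j(u^j-1)(v^j-1)=1+\frac{s(1-u)(1-v)}{(1-s)(1-uvs)} .
\]
By the exponential formula, the enlarged sum is $|A|^2N_k$ times the result of replacing $u^tv^{t'}$ by $f(t)f(t')$ in
\[
[s^k]\,\big(g^2\,s\partial_s\log g\big)=\tfrac k2\,[s^k]g^2 .
\]
For a cycle, the same argument applies with $L(n)_kn^{-k}[s^k]g^2$, and $(n)_kn^{-k}\sim N_k$. Finally,
\[
[s^k]g^2=2(1-u)(1-v)\sum_{t=0}^{k-1}(uv)^t+(1-u)^2(1-v)^2\sum_{t=0}^{k-2}(t+1)(k-1-t)(uv)^t .\qedhere
\]
\end{proof}

Fix a small $\delta>0$. There are $\varepsilon>0$ and a real $f_0\in C_c^\infty(\mathbb R)$, vanishing on $(-\infty,\varepsilon]$, with
\[
\int_0^\Lambda\big((f_0'(t)-1)^2+tf_0''(t)^2\big)\,dt\le\delta .
\]
Indeed, on $(0,\Lambda]$ let $f_0'$ be a fixed smooth function of $\log t/\log\varepsilon$, equal to $0$ for $t\le\varepsilon$ and to $1$ for $t\ge\sqrt\varepsilon$. The integral is then $O(1/|\log\varepsilon|)$. Put
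\[
f(t)=4^{-L}\sum_{|j|\le L}\binom{2L}{L+j}f_0\Big(\frac{t+j}L\Big).
\]
Uniformly in $t$, we have $L\Delta f(t)=f_0'(t/L)+o(1)$ and $L^2\Delta^2f(t)=f_0''(t/L)+o(1)$. By Lemma \ref{lem:L2}, for large $n$ and $L\le k\le\Lambda L$,
\begin{equation}\label{eq:second}
\E\,Z_k[f-f_*]^2\le C_\Lambda\delta N_k,\qquad \E\,Z_k[f]^2\le C_\Lambda N_k .
\end{equation}
Now define the filtered variable
\[
\zeta=N_k^{-1/2}\sum_{|j|\le L}h_jg_jr^jZ_{k+j}[f],
\]
where
\[
h_j=\frac1{2\pi}\int_\delta^{\pi-\delta}e^{ij\theta}d\theta,\qquad g_j=\binom{2L}{L+j}\Big/\binom{2L}L,\qquad r^2=\frac n{n-k}.
\]
Since $r^2N_{m+1}/N_m=(n-2-m)/(n-k)$, we have $r^{2j}N_{k+j}\le2N_k$ for $|j|\le L$. Parseval's identity gives $\sum_j(2\Re h_j-\mathbb I_{j=0})^2=2\delta/\pi$. The variables $Z_{k+j}[f]$ are orthogonal, so \eqref{eq:second} gives
\begin{equation}\label{eq:approx}
\E\big(\zeta+\bar\zeta-N_k^{-1/2}Z_k[f_*]\big)^2\le C_\Lambda\delta .
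\end{equation}

\begin{proposition}\label{prop:wick}
Fix $\delta$ and $p$. Let each of $\zeta_1,\dots,\zeta_p$ be a filtered variable or the conjugate of one. Then
\[
\E\prod_{a=1}^p\zeta_a=\sum_{\pi}\prod_{\{a,b\}\in\pi}\E\,\zeta_a\zeta_b+o(1),
\]
where $\pi$ runs over the pairings of $\{1,\dots,p\}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:clt}, given Proposition \ref{prop:wick}]
Take a subsequence along which the covariances of the variables $\zeta+\bar\zeta$ converge. By the proposition and the method of moments, these variables converge jointly to a centered Gaussian vector. By \eqref{eq:approx}, their covariances and their characteristic function at a fixed point are within $O(\sqrt\delta)$ of those of the variables $N_k^{-1/2}Z_k[f_*]$. Let $\delta\to0$.
\end{proof}

We prove the proposition in the next three subsections, where constants may depend on $\delta,f_0,p,\Lambda$ and the entry law. We shall use the contour form of the filters. Put $H(w)=\sum_jh_jg_jw^{-j}$ and $\hat f(u)=\sum_jf(j)u^{-j}$. For any real $s,t$, with $z=re^{s+i\theta}$ and $u=e^{t+i\vartheta}$,
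\begin{equation}\label{eq:contour}
\zeta=\int Z(z,u)\,d\mathfrak m,\qquad d\mathfrak m=N_k^{-1/2}H(z/r)\hat f(u)z^{-k}\,\frac{d\theta\,d\vartheta}{(2\pi)^2},\qquad\theta,\vartheta\in[-\pi,\pi].
\end{equation}
For $w=e^{s+i\theta}$ with $|s|\le1$, we have $|2+w+w^{-1}|/4=(\cosh s+\cos\theta)/2\le e^{s^2-c\theta^2}$. The binomial theorem therefore gives, for $|s|\le1$, $0\le t\le1$ and every fixed $M$,
\begin{equation}\label{eq:filters}
\begin{split}
|H(e^{s+i\theta})|&\le C\exp\big(Ls^2-cL\dist(\theta,[\delta,\pi-\delta])^2\big),\\
|\hat f(e^{t+i\vartheta})|&\le CL\exp(-\varepsilon Lt+Lt^2-cL\vartheta^2),\\
|\hat f(e^{i\vartheta})|&\le C_ML(1+L|\vartheta|)^{-M}e^{-cL\vartheta^2}.
\end{split}
\end{equation}
The distance is taken on the circle, and the last line uses summation by parts. For $\bar\zeta$ the same formulas hold with the arc $-[\delta,\pi-\delta]$.

\subsection{An integral of fixed dimension}
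Call $a\in\{1,\dots,p\}$ \emph{negative} if $\zeta_a$ is a conjugate, and \emph{positive} otherwise. All the data above now carry the index $a$. As a formal series in $\mathbf t=(\mathbf t_1,\dots,\mathbf t_p)$, write
\[
\mathcal M(\mathbf t)=\E\prod_a\big(1+n^{-1/2}x_{12}\mathbf t_a\big)=\exp\sum_\nu c_\nu n^{-|\nu|/2}\mathbf t^\nu .
\]
Here $\nu$ runs over multisets of indices, and $c_\nu$ does not depend on $n$. The only terms with $|\nu|\le2$ are the pairs $\nu=ab$ with $a\ne b$, for which $c_\nu=1$. Introduce a tensor $Y_\nu\in V^{\otimes|\nu|}$ for each $\nu$ with $c_\nu\ne0$ and all multiplicities at most two. Put $y_\nu=c_\nu^{1/2}n^{-|\nu|/4}Y_\nu$, with any choice of square root.

Consider power series in a vector $\phi_a$. Let $\mathcal D_a$ take the constant term plus $z_a\sC_{u_a}$ of the quadratic part. Let $\mathcal D_a'$ take the linear part and evaluate it at an auxiliary vector $\psi_a$. For a set $S$ of indices, define the polynomial
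\begin{equation}\label{eq:F}
F_S=\prod_{a\in S}\mathcal D'_a\prod_{a\notin S}\mathcal D_a\Big[\mathcal M\big(((\phi_a,\phi_a))_a\big)^{-1/2}\exp\sum_\nu(y_\nu,\phi^{\otimes\nu})\Big],\qquad F=F_\emptyset .
\end{equation}
Let $p'$ be the number of indices that are lines. Given endpoints $i_a<j_a$ for these indices, let $S_v$ be the set of those with an endpoint at the vertex $v$. Put
\[
\mathcal S=\alpha^{-p'/2}\prod_{a\text{ line}}\big(\tfrac12\sC_1^{\psi_a}\big)\sum_{(i_a<j_a)}\ \prod_{a\text{ line}}(A_a)_{i_aj_a}\prod_{v=1}^n\frac{F_{S_v}}F ,
\]
where $\sC_1^{\psi_a}$ acts on $\psi_a$. If $p'=0$ then $\mathcal S=1$. Note that $\mathcal SF^n$ is a polynomial.

\begin{lemma}\label{lem:rep}
$\displaystyle\E\prod_aZ_a(z_a,u_a)=L^{p/2}\int\mathcal SF^n\prod_\nu e^{-(Y_\nu,Y_\nu)/2}dY_\nu$.
\end{lemma}
\begin{proof}
Attach a vector $\phi_a^v$ to each vertex $v$, and expand $\prod_{v<w}(1+n^{-1/2}x_{vw}(\phi^v_a,\phi^w_a))$ as a sum over graphs. Apply $\mathcal D_a'$ at $i_a,j_a$ if $a$ is a line, and $\mathcal D_a$ at all other vertices. The surviving graphs are the configurations in $Z_a$. By \eqref{eq:contract}, a $j$-cycle receives the factor $2z_a^j(u_a^j-1)$. The path receives $z_a^m(\psi_a,U_a^m\psi_a)$, which $\frac12\sC_1^{\psi_a}$ turns into $z_a^m(u_a^m-1)$. This represents $Z_a$, up to its prefactor $\sqrt n$ or $\sqrt L$ and the sum over endpoints.

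Multiply over $a$ and take the expectation before applying the operators. The result is $\prod_{v<w}\mathcal M(\mathbf t^{vw})$, where $\mathbf t_a^{vw}=(\phi_a^v,\phi_a^w)$. The operators kill all terms of degree at least three in some $\phi_a^v$. Modulo such terms, \eqref{eq:gauss} shows that this product is the Gaussian integral of
\[
\prod_v\Big[\mathcal M(\mathbf t^{vv})^{-1/2}\exp\sum_\nu\big(y_\nu,(\phi^v)^{\otimes\nu}\big)\Big].
\]
The operators now act at each vertex separately and give $\prod_vF_{S_v}$.
\end{proof}

A pair $e=ab$ of indices with opposite signs is a \emph{soft edge}. Every other $\nu$ is \emph{stiff}. From now on $Y$ denotes the soft tensors. The stiff tensors are written $X=(X_\nu)$, and their even coordinates are written $\bx$. For a pair, $Y_{ab}$ is the matrix appearing in $(\phi_a,Y_{ab}\phi_b)$, and $Y_{ba}=Y_{ab}^*$; likewise for $X$. Put
\[
\rho_{ab}=\tfrac12(Y_{ab},Y_{ab}),\qquad q_{ab}=\tfrac12z_az_b\str(U_aY_{ab}U_bY_{ba}),
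\]
and define $q$ for stiff pairs in the same way. A \emph{cherry} $abc$ is an unordered pair of distinct soft edges $ab,bc$. Let
\[
D=\frac1n\sum_{\text{cherries}}\rho_{ab}\rho_{bc},\qquad D_*=\frac1n\sum_{\text{cherries}}\|Y_{ab}\|^2\|Y_{bc}\|^2 .
\]

For a stiff pair $ac$, put $\mu_{ac}=1-z_az_c$ and $J_{ac}=n^{-1/2}z_az_c\sum_bz_bY_{ab}Y_{bc}$, where $b$ runs over the indices of the other sign. For $|\nu|\ge3$, put $\mu_\nu=1$. If $\nu=aabb$, define $J_\nu$ by
\[
(J_\nu,X_\nu)=c_\nu^{1/2}z_az_b\,\sC_1^{\phi_a}\sC_1^{\phi_b}(X_\nu,\phi^{\otimes\nu}).
\]
Then $(J_\nu,J_\nu)$ is a multiple of $(\str1)^2$, so it is $0$. All remaining $J_\nu$ are zero. Thus $\|J\|\le C(1+\sqrt{D_*})$ for bounded $z$. Finally, let
\[
Q_0=-\frac1n\sum_{\text{cherries}}z_az_b^2z_c\,\rho_{ab}\rho_{bc}+\frac1n\sum_{\text{soft $4$-cycles}}z_az_bz_cz_d\str(Y_{ab}Y_{bc}Y_{cd}Y_{da}).
\]

\begin{lemma}\label{lem:expand}
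Let $z,u$ be bounded. Let all tensors have norm $O(\sqrt L)$; they need not be real. Then
\begin{equation}\label{eq:fine}
\begin{split}
n\log F={}&\sum_{e\text{ soft}}n\log\Big(1+\frac{q_e}n\Big)+\sum_{\nu\text{ stiff}}\Big(\frac{1-\mu_\nu}2(X_\nu,X_\nu)+(J_\nu,X_\nu)\Big)+Q_0\\
&+O\big((\sqrt\alpha+|u-1|)(1+\|X\|^2+D_*)\big),
\end{split}
\end{equation}
where $|u-1|=\max_a|u_a-1|$. Also
\begin{equation}\label{eq:crude}
n\log F=\sum_{\text{all pairs }e}q_e+o(L),\qquad \mathcal S=\mathcal S_0+O\big(L^{-1/4}(1+\|X\|)^{2p}\big).
\end{equation}
Here $\mathcal S_0=O(1)$ does not depend on $X$. If $Y$ is supported on a perfect matching, then $\mathcal S_0$ is the product of the corresponding quantities $\mathcal S_e$ for its pairs.
\end{lemma}
\begin{proof}
Each nonconstant term of $\mathcal M^{-1/2}$ in \eqref{eq:F} has coefficient $O(1/n)$ and contains a factor $(\phi_a,\phi_a)$. This factor uses the whole degree available to $a$, and $\mathcal D_a$ turns it into $2z_a(u_a-1)$. So deleting $\mathcal M^{-1/2}$ changes $n\log F$ by $O(|u-1|)$.

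After this deletion, $\log F$ is a power series in $y$ that does not depend on $n$ and converges near $0$. We evaluate it at $y=O(\sqrt\alpha)$. Every index occurs an even number of times in each monomial. The factors of a monomial also form a connected hypergraph, because $F$ factorizes when the tensors linking two complementary sets of indices vanish. We sort the monomials of $n\log F$ as follows.

\emph{At least two stiff factors.} The terms consisting of exactly two stiff pairs give the $q_{ac}$. Any other term has a third factor or total $\phi$-degree at least six. These terms sum to $O(\sqrt\alpha\|X\|^2)$.

\emph{One stiff factor $X_\nu$.} Here $|\nu|$ is even. If $|\nu|\ge4$, we get $O(\sqrt\alpha\|X\|)$ apart from the linear terms with $\nu=aabb$. If $\nu=ac$, parity forces the soft factors to contain a path from $a$ to $c$, and hence a cherry. The triangles give $(J_{ac},X_{ac})$ at $u=1$. The longer terms give $O(\sqrt\alpha\|X\|\sqrt{D_*})$.

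\emph{No stiff factor.} The terms using a single edge $e$ sum to $n\log(1+q_e/n)$. Any other term is a connected bipartite multigraph with even degrees. Either it contains a cycle of length at least four, or it is a tree with even multiplicities. In both cases four of its factors form two cherries. The terms of degree four give $Q_0$ at $u=1$, and the others give $O(\sqrt\alpha D_*)$.

Setting $u=1$ in the retained terms, except in the soft logarithms, gives \eqref{eq:fine}. Since $D_*=O(\alpha L)$, the same classification gives the first part of \eqref{eq:crude}.

Define $\mathcal S_0$ by setting $X=0$ and deleting $\mathcal M^{-1/2}$. The factorization is then immediate. We have $y_\nu=O(\alpha^{|\nu|/4})$ for all $\nu$, and $y_\nu=O(\alpha^{|\nu|/4}L^{-1/2}\|X\|)$ for stiff $\nu$. Hence the coefficients of $F_S/F$, as a polynomial in the $\psi_a$, are $O(\alpha^{|S|/4})$. The passage to $\mathcal S_0$ changes them by $O(\alpha^{|S|/4}L^{-1/2}(1+\|X\|))$. If $|S|=1$, parity forces a factor with $|\nu|\ge3$, so
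\[
F_S=O(n^{-3/4}\|X\|)=O\big(n^{-1/2}\alpha^{1/4}L^{-1/4}\|X\|\big).
\]
Fix a pattern of coincidences among the endpoints, in which exactly $h$ vertices carry a single endpoint. The sum of $\prod_a|(A_a)_{i_aj_a}|$ over this pattern is at most $n^{h/2}$. To see this, sum over one vertex at a time with the Cauchy--Schwarz inequality, noting that the two endpoints of one line never coincide. As $\sum_v|S_v|=2p'$, the bounds on $\mathcal S$ and $\mathcal S_0$ follow.
\end{proof}

Combine \eqref{eq:contour} with Lemma \ref{lem:rep}, and apply Lemma \ref{lem:polar} to each soft tensor. This produces a sum over sets $G$ of soft edges. For $e\in G$ we have $Y_e=\sqrt{2\rho_e}\,\Omega_e$, and for $e\notin G$ we have $Y_e=0$ and $\rho_e=0$. Write $\langle\cdot\rangle_G$ for the product of the spherical functionals. We claim that, for a large constant $K\ge p\Lambda$,
\begin{equation}\label{eq:moment}
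\E\prod_a\zeta_a=L^{p/2}\sum_G\int_{\sum\rho_e\le KL}\langle I\rangle_G\prod_{e\in G}\frac{d\rho_e}{\rho_e}+o(1),
\end{equation}
where
\[
I=\int\!\!\int\chi(\bx)\,\mathcal SF^n\,e^{-(X,X)/2-\sum_e\rho_e}\,dX\prod_ad\mathfrak m_a .
\]
Here $\chi$ is a smooth cutoff with bounded gradient. It equals $1$ for $|\bx|^2\le KL$ and $0$ for $|\bx|^2\ge4KL$.

Only the two cutoffs need justification. The polynomial $\mathcal P=\int\mathcal SF^n\prod d\mathfrak m_a$ has degree at most $CL$ in the tensors, because only powers of $z_a$ up to $k_a+L$ survive. By \eqref{eq:crude} and \eqref{eq:filters} with $s=t=0$, we have $\|\mathcal P\|\le e^{CL}$ when the total norm $R$ of the tensors is at most $\sqrt L$. Cauchy's estimate on the homogeneous parts then gives $\|\mathcal P\|\le e^{CL}(1+R/\sqrt L)^{CL}$ for all $R$. Since $\langle1\rangle=0$, we may subtract the value at $Y_e=0$ for any $e\in G$. By the Schwarz lemma this gains a factor $\min(1,\min_{e\in G}\sqrt{\rho_e})$, which makes $\prod d\rho_e/\rho_e$ integrable at zero. The weight $e^{-|\bx|^2/2-\sum\rho_e}$ now makes the discarded part $O(e^{-L})$ if $K$ is large. This proves \eqref{eq:moment}.

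\subsection{The main estimate}
Let $\Theta$ be the set of angles with $\pm\theta_a\in[\delta/2,\pi-\delta/2]$ for all $a$, where the sign is that of $a$. For a soft edge $e=ab$, put $\theta_e=\theta_a+\theta_b$. Define
\[
\mathcal E=\sum_e\rho_e\theta_e^2,\qquad d_a=\sum_b\frac{r_ar_b\rho_{ab}}{1+r_ar_b\rho_{ab}/n}-k_a,\qquad
\mathcal B(\rho)=e^{-c\sum_ad_a^2/L}\int_\Theta e^{-c\mathcal E}\,d\theta ,
\]
with sums over soft edges. Let $T=\min(L,1/\alpha)^{1/2}$, so that $T\to\infty$.

\begin{lemma}\label{lem:main}
If the constant $c$ in $\mathcal B$ is small enough, the following hold uniformly in $\sum\rho_e\le KL$ and in the points $\omega_e\in S^7$.
\begin{enumerate}[(a)]
\item $\|I\|\le C\mathcal B(\rho)$.
\item If $e\in G$ and $\rho_e\le T$, then $I$ is within $C\sqrt{\rho_e/T}\,\mathcal B(\rho)$ of a quantity independent of $\Omega_e$.
\item If $G$ is a perfect matching, then $I=\prod_{e\in G}I_e+o(\mathcal B(\rho))$, where for $e=ab$
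\[
I_e=\int e^{-\rho_e}(1+q_e/n)^n\mathcal S_e\,d\mathfrak m_a\,d\mathfrak m_b .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The value of $I$ does not depend on the radii $s_a,t_a$ in \eqref{eq:contour}, so we may choose them depending on $\rho$ and $\omega$. Fix a small $\eta>0$, chosen after $\delta,\varepsilon,p$ and $K$. We always take $|s_a|\le\eta^3$ and $0\le t_a\le\eta^3$. Since $d_a=O(L)$ and $\int_\Theta e^{-c\mathcal E}d\theta\ge c'L^{-p/2}$, an error exponentially small in $L$ is $o(\mathcal B)$ once $c$ is small enough. We call such errors negligible.

\medskip\noindent\textbf{Step 1: reductions.} By \eqref{eq:crude}, \eqref{eq:exp} and Lemma \ref{lem:real}, the integrand without the factors $H$ and $\hat f$ has norm at most $e^{C\eta^3L+o(L)}$. By \eqref{eq:filters}, the angles with $\theta\notin\Theta$ or $|\vartheta|>\eta$ are therefore negligible. We discard them. On the remaining angles, $\Re\mu_\nu\ge c_\delta>0$ for all $\nu$. Also, every stiff pair satisfies $\Re\body q_\nu\le\frac12\body(X_\nu,X_\nu)$.

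Write $\rho_e=\sigma_e+\beta_e$ as in Lemma \ref{lem:real}. Suppose that $\sum_a\beta_{ab}\le\varepsilon L/4$ for some $b$. Take $t_b=\eta^3$, and set all other $s_a,t_a$ to zero. Then
\[
\sum_{e\text{ soft}}(\Re\body q_e-\rho_e)\le(e^{t_b}-1)\sum_a\beta_{ab}+o(L)\le\tfrac12\varepsilon Lt_b+o(L).
\]
On the other hand, $|\hat f(u_b)|\le CLe^{-\varepsilon Lt_b+Lt_b^2}$. So the whole of $I$ is negligible. We may thus assume
\begin{equation}\label{eq:bos}
\sum_a\beta_{ab}>\varepsilon L/4\qquad\text{for every }b .
\end{equation}
This is the purpose of the filter $f$. From now on take $t_a=0$ and $s_a=-\kappa d_a/L$, where $\kappa>0$ is a small constant.

\medskip\noindent\textbf{Step 2: the soft logarithms.} Put
\[
\mathcal R=\prod_aN_{k_a}^{-1/2}H_a(z_a/r_a)\hat f(u_a)z_a^{-k_a}\prod_{e\text{ soft}}e^{-\rho_e}(1+q_e/n)^n .
\]
We claim that, for every fixed $M$,
\begin{equation}\label{eq:radial}
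\|\mathcal R\|\le C_M\prod_a\frac L{(1+L|\vartheta_a|)^M}\ \exp\Big(\big(\tfrac12+C\alpha\big)D-\frac cL\sum_ad_a^2-c\mathcal E-cL|\vartheta|^2\Big).
\end{equation}
The coefficient $\frac12$ is essential. Let $R_a=\sum_b\rho_{ab}$. We have $(1+r_ar_bx)^2\le(1+r_a^2x)(1+r_b^2x)$ for $x\ge0$, and
\[
\prod_b\Big(1+\frac{r_a^2\rho_{ab}}n\Big)^n\le\Big(1+\frac{r_a^2R_a}n\Big)^n\exp\Big(\frac{1+C\alpha}n\sum_{b<b'}\rho_{ab}\rho_{ab'}\Big).
\]
The function $e^{-R}(1+r^2R/n)^n$ is maximal at $R=k$. Its value there is $e^{-k}r^{2n}$, which is asymptotic to $N_kr^{2k}$ by Stirling's formula. Hence
\begin{equation}\label{eq:half}
\prod_aN_{k_a}^{-1/2}r_a^{-k_a}\prod_{e=ab}e^{-\rho_e}(1+r_ar_b\rho_e/n)^n\le Ce^{(1/2+C\alpha)D}.
\end{equation}
Now replace $r_a$ by $r_ae^{s_a}$ on the left side. Its logarithm has gradient $(d_a)$ at $s=0$ and Hessian $O(L)$. Including the factors $e^{Ls_a^2}$ from \eqref{eq:filters}, our choice of $s$ gains $\exp(-c\sum d_a^2/L)$.

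Next we insert the angles. By Lemma \ref{lem:real}, $\body q_e=z_az_b(\sigma_e+u_au_b\beta_e)$. Therefore
\[
|1+\body q_e/n|^n\le(1+|z_az_b|\rho_e/n)^n\exp\big(-c\sigma_e\theta_e^2-c\beta_e(\theta_e+\vartheta_a+\vartheta_b)^2\big).
\]
Since $\beta_e\le KL$, these factors and the factors $e^{-cL\vartheta_a^2}$ in \eqref{eq:filters} together give $e^{-c\mathcal E-cL|\vartheta|^2}$. Finally, $q_e$ is within $O(L|\vartheta|)$ of the scalar $z_az_b\rho_e$. So by \eqref{eq:exp} the nilpotent parts cost at most $C(1+L|\vartheta|)^C$. This proves \eqref{eq:radial}.

\medskip\noindent\textbf{Step 3: the stiff tensors.} We translate $X_\nu$ by $v_\nu=J_\nu/\mu_\nu$. The norm of $v$ is $O(1+\sqrt D)=o(\sqrt L)$. For the entire function $\Psi=\mathcal SF^ne^{-(X,X)/2}$, integration by parts gives
\[
\frac d{d\lambda}\int\chi(\bx)\Psi(X+\lambda v)\,dX=-\int(v_{\mathrm{even}}\cdot\nabla\chi)(\bx)\,\Psi(X+\lambda v)\,dX,\qquad0\le\lambda\le1 .
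\]
On the support of $\nabla\chi$ we have $|\bx|^2\ge KL$. By \eqref{eq:fine} and \eqref{eq:radial}, the full integrand there is at most $\exp(-(c_\delta/2-C\eta)|\bx|^2+o(L))$. So the translation causes a negligible error.

After the translation, the integrand is $\chi\,\mathcal R\,\mathcal S(X+v)$ times the exponential of
\begin{equation}\label{eq:shifted}
-\frac12\sum_\nu\mu_\nu(X_\nu,X_\nu)+Q+O\big((\sqrt\alpha+|\vartheta|)(1+|\bx|^2+D)\big),
\end{equation}
where $Q=Q_0+\sum_\nu(J_\nu,J_\nu)/(2\mu_\nu)$. Put $\tau_{ac}=z_az_c/(1-z_az_c)$. Expanding the squares gives
\begin{equation}\label{eq:Q}
\begin{split}
Q={}&\frac1n\sum_{\text{cherries}}z_az_b^2z_c\Big(\frac{\tau_{ac}}2\str(Y_{ba}Y_{ab}Y_{bc}Y_{cb})-\rho_{ab}\rho_{bc}\Big)\\
&+\frac1n\sum_{\text{soft $4$-cycles}}z_az_bz_cz_d\,(1+\tau_{ac}+\tau_{bd})\str(Y_{ab}Y_{bc}Y_{cd}Y_{da}).
\end{split}
\end{equation}

\medskip\noindent\textbf{Step 4: the sign of $Q$.} We have $\|Q\|\le CD$ and $\Re\tau_{ac}=-\frac12+O(\eta)$. For a soft edge, $z_az_b=1+O(\eta+|\theta_{ab}|)$. Also
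\[
1+\tau_{ac}+\tau_{bd}=\frac{1-z_az_bz_cz_d}{\mu_{ac}\mu_{bd}}=O(\eta+|\theta_{ab}|+|\theta_{cd}|).
\]
The errors containing an angle are $O(\sqrt{\alpha\mathcal ED})$. For example,
\[
\frac{|\theta_{ab}|}n\sqrt{\rho_{ab}\rho_{bc}\rho_{cd}\rho_{da}}\le\sqrt{\mathcal E}\cdot\sqrt{K\alpha}\cdot\sqrt D ,
\]
and cherries are bounded in the same way. Lemma \ref{lem:real} now gives
\begin{equation}\label{eq:sign}
\Re\body Q+\frac D2\le-\frac1{2n}\sum_{\text{cherries}}(\rho_{ab}\rho_{bc}-\sigma_{ab}\sigma_{bc})+C\eta D+C\sqrt\alpha\,(D+\mathcal E).
\end{equation}

Fix $b$. By \eqref{eq:bos} there is $a_0$ with $\beta_{a_0b}\ge\varepsilon L/(4p)$. Every term of the sum in \eqref{eq:sign} is nonnegative, and $\rho\rho'-\sigma\sigma'\ge\beta\rho'$. Hence the cherries centered at $b$ contribute at least
\[
\frac{\varepsilon L}{4p}\sum_{c\ne a_0}\rho_{bc}\ \ge\ \frac\varepsilon{4pK}\sum_{a<c}\rho_{ab}\rho_{bc}
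\]
to that sum. For small $\eta$ and large $n$, the right side of \eqref{eq:sign} is therefore at most $-cD+o(1)\mathcal E$.

Combine this with \eqref{eq:radial} and \eqref{eq:shifted}. The decay in $D$ and $|\bx|^2$ absorbs the error in \eqref{eq:shifted}, as well as the polynomial factors from \eqref{eq:exp} and \eqref{eq:crude}. So the integrand is at most
\[
C\prod_aL(1+L|\vartheta_a|)^{-3}\,\exp\Big(-c|\bx|^2-cD-c\mathcal E-cL|\vartheta|^2-\frac cL\sum_ad_a^2\Big).
\]
Integrating proves (a).

\medskip\noindent\textbf{Step 5: parts (b) and (c).} Let $e=ab$, and let $\lambda\in\mathbb C$ satisfy $|\lambda|^2\rho_e\le T$. Define $I(\lambda)$ by replacing $Y_e$ with $\lambda Y_e$ in $\mathcal SF^n$, and multiplying the integrand by
\[
\Big(\frac{1+z_az_b\rho_e/n}{1+z_az_b\lambda^2\rho_e/n}\Big)^n .
\]
Then $I(\lambda)$ is analytic in $\lambda$ and independent of the radii. Moreover $I(1)=I$, and $I(0)$ does not depend on $\Omega_e$.

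Repeat Steps 1--4, keeping the original values of $\rho,\beta,\sigma$ and $D$. The bounds in Step 1 change by $e^{O(T)}=e^{o(L)}$. The factor $\mathcal R$ is multiplied by $\exp O(T|\vartheta|)$, which $e^{-cL|\vartheta|^2}$ absorbs because $T\le\sqrt L$. We still have $D_*\le C(1+D)$, and by \eqref{eq:Q} the quantity $Q$ changes by $O(\sqrt{\alpha T}\,(1+D))=o(1+D)$. Hence $\|I(\lambda)\|\le C\mathcal B(\rho)$. The Schwarz lemma gives (b).

If $G$ is a perfect matching, then $D=Q=0$. The reductions of Step 1 also apply to $\prod_eI_e$. On the remaining angles, the integrand of $\prod_eI_e$ is $\mathcal R\mathcal S_0$. By \eqref{eq:shifted}, \eqref{eq:crude} and \eqref{eq:gauss}, the integral over $X$ in $I$ equals $\mathcal R\big(\mathcal S_0+O(\sqrt\alpha+|\vartheta|+L^{-1/4})\big)$, up to a negligible error. Now \eqref{eq:radial} gives (c).
\end{proof}

\subsection{Wick's formula}
\begin{proof}[Proof of Proposition \ref{prop:wick}]
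By $\langle1\rangle=0$ and Lemma \ref{lem:main}(a),(b),
\begin{equation}\label{eq:env}
|\langle I\rangle_G|\le C\mathcal B(\rho)\min\Big(1,\min_{e\in G}\sqrt{\rho_e/T}\Big).
\end{equation}
If some $R_a$ lies outside $[L,2\Lambda L]$, then $|d_a|\ge L/2$. This region contributes $o(1)$ to \eqref{eq:moment}. In the remaining region, every index lies on an edge with $\rho_e\ge L/p$. Choose a minimal set $\mathcal T$ of such edges covering all indices. It suffices to bound the contribution of each of the finitely many pairs $(G,\mathcal T)$.

By minimality, each $e\in\mathcal T$ has an endpoint $a$ on no other edge of $\mathcal T$. Integrating over these $\theta_a$ in $\mathcal B$ gives $CL^{-|\mathcal T|/2}$. Since $\partial d_a/\partial\rho_e=1+O(\alpha)$, integrating $e^{-c\sum d_a^2/L}$ against $\prod_{e\in\mathcal T}d\rho_e/\rho_e$ gives another factor $CL^{-|\mathcal T|/2}$. Let $g=|G\setminus\mathcal T|$. If $g\ge1$, the minimum in \eqref{eq:env} is at most
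\[
\prod_{e\in G\setminus\mathcal T}\min(1,\rho_e/T)^{1/(4g)}.
\]
So in all cases the contribution is at most $CL^{p/2-|\mathcal T|}(\log L)^g$. This tends to zero unless $\mathcal T$ is a perfect matching.

Suppose $\mathcal T$ is a perfect matching and $g\ge1$. Let $e_*$ maximize $\rho_e$ over $G\setminus\mathcal T$. Then $\mathcal T\cup\{e_*\}$ is a forest, so the corresponding forms $\theta_e$ are linearly independent. The angular integral thus gains the further factor
\[
C(1+\rho_{e_*})^{-1/2}\le C\prod_{e\in G\setminus\mathcal T}(1+\rho_e)^{-1/(2g)}.
\]
The contribution is therefore at most
\[
CT^{-1/4}\Big(\int_0^\infty\frac{\rho^{1/(4g)}}{(1+\rho)^{1/(2g)}}\frac{d\rho}\rho\Big)^g=o(1).
\]

Only the perfect matchings $G$ remain, with all $\rho_e\in[L,2\Lambda L]$. There $L^{p/2}\int\mathcal B\prod d\rho_e/\rho_e=O(1)$, so Lemma \ref{lem:main}(c) gives
\[
\E\prod_a\zeta_a=\sum_{G\text{ soft perfect matching}}\ \prod_{e\in G}\Gamma_e+o(1),\qquad\Gamma_e=L\int_L^{2\Lambda L}\langle I_e\rangle\frac{d\rho_e}{\rho_e}.
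\]
The number $\Gamma_e$ depends only on the two variables of the pair $e$. The case $p=2$ shows that $\E\zeta_a\zeta_b=\Gamma_{ab}+o(1)$ for a soft pair, and that $\E\zeta_a\zeta_b=o(1)$ for a stiff pair. These second moments are bounded, so the proposition follows.
\end{proof}

\subsection{The sheet and the inner products}
\begin{proof}[Proof of Theorem \ref{thm:sheet}]
We have $\Phi_{n,l}(s,t)=\Xi_l(A^{s,t})$, where
\[
A^{s,t}_{ij}=n^{-1}\big(\mathbb I_{i\le ns,\,j\le nt}+\mathbb I_{j\le ns,\,i\le nt}\big).
\]
The inner product $\langle A^{s,t},A^{s',t'}\rangle$ tends to $(s\wedge s')(t\wedge t')+(s\wedge t')(t\wedge s')$, which is the covariance of $\Phi$. So Theorem \ref{thm:clt} gives convergence when $l=o(n)$.

For the converse, pass to a subsequence with $l\ge\alpha_0n$, where $\alpha_0>0$. Let $\Upsilon=n^{-2}\sum_\varkappa x_\varkappa$, the sum being over all $4$-cycles $\varkappa$. Then $\E\Upsilon=0$ and $\E\Upsilon^2\le1$. We claim that, uniformly in $|A|=1$,
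\begin{equation}\label{eq:corr}
\E\,\Xi_l(A)^2\Upsilon\ge\alpha_0^2/2-o(1),\qquad\E\,\Xi_l(A)^2\Upsilon^2\le C .
\end{equation}
Write $\Xi_l(A)=\sum_\gamma a_\gamma x_\gamma$. Here $\sum a_\gamma^2=1$, and $a_\gamma$ depends only on the endpoints of $\gamma$. In upper bounds we use $|a_\gamma a_{\gamma'}|\le(a_\gamma^2+a_{\gamma'}^2)/2$, so it is enough to count terms with $\gamma$ fixed.

If $\E x_\gamma x_{\gamma'}x_\varkappa\ne0$, then $\gamma\triangle\gamma'\subset\varkappa\subset\gamma\cup\gamma'$, and so $|\varkappa\cap\gamma|=|\varkappa\cap\gamma'|\ge2$. For given $\gamma$, there are $O(n)$ such pairs $(\gamma',\varkappa)$ with $|\varkappa\cap\gamma|\ge3$. They contribute $O(1/n)$. In all other terms $\gamma\triangle\gamma'=\varkappa$. Then the expectation is $1$ and the two paths have the same endpoints, so the term is nonnegative. Each pair of nonadjacent edges of $\gamma$ gives such a $\gamma'$, by reversing the segment between them. There are $\binom{l-1}2$ such pairs of edges. This proves the first bound.

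If $\E x_\gamma x_{\gamma'}x_\varkappa x_{\varkappa'}\ne0$, then $\gamma\triangle\gamma'\subset\varkappa\cup\varkappa'$ and $\varkappa\triangle\varkappa'\subset\gamma\cup\gamma'$. Suppose $\varkappa\cup\varkappa'$ has $v$ vertices and has $s$ edges in $\gamma$, and let $t=|\varkappa\cap\varkappa'|$. Then $v\le8-t$. Also $|\gamma'\setminus\gamma|=|\gamma\setminus\gamma'|\le s$, so $8-2t\le2s$. Thus $v-s\le4$. The $s$ edges form a forest of paths with $v-s$ components on these $v$ vertices. Given $\gamma$, each component can be placed in $O(n)$ ways. So there are $O(n^4)$ pairs $(\varkappa,\varkappa')$, each with $O(1)$ choices of $\gamma'$. The expectations are bounded, which proves the second bound.

Suppose now that $\Phi_{n,l}$ converges to $\Phi$. Take $m$ disjoint rectangles of positive area above the diagonal. Normalize the increments of $\Phi_{n,l}$ over them to have variance one, and let $\mathcal V$ be the average of their squares. Then $\E\mathcal V=1$, and $\mathcal V$ converges in distribution to $\chi^2_m/m$. Hence $\E|\mathcal V-1|=2\E(1-\mathcal V)_+\le\sqrt{2/m}+o(1)$. By \eqref{eq:corr},
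\[
\frac{\alpha_0^2}2-o(1)\le\E(\mathcal V-1)\Upsilon\le\big(\E|\mathcal V-1|\big)^{1/2}\big(\E(\mathcal V+1)\Upsilon^2\big)^{1/2}\le Cm^{-1/4}+o(1).
\]
Since $C$ does not depend on $m$, this is impossible for large $m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inner}]
The variable $\langle f,\widehat B_lg\rangle_n$ is centered and has variance $O(1/n)$. Next, $(\widehat B_lf)(i)=\Xi_l(A)$, where $A$ equals $f(j)/\sqrt n$ on each pair $\{i,j\}$ and vanishes elsewhere. Put $U_i=(\widehat B_lf)(i)\,(\widehat B_{l'}g)(i)$. Then $\E U_i=\mathbb I_{l=l'}\langle f,g\rangle_n+O(1/n)$.

Apply Theorem \ref{thm:clt}, along subsequences, to the four factors of $U_i$ and $U_{i'}$, for arbitrary $i\ne i'$ depending on $n$. The covariances between factors at $i$ and factors at $i'$ are $O(1/n)$. So the covariance of fixed bounded continuous functions of $U_i$ and $U_{i'}$ tends to zero, uniformly in $i\ne i'$. The second moments of the factors converge to those of their limits, so the $U_i$ are uniformly integrable. Truncation and Chebyshev's inequality give $\frac1n\sum_i(U_i-\E U_i)\to0$ in $L^1$.
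\end{proof}

\subsection{Divergence of the fourth moment}
\begin{proof}[Proof of Theorem \ref{thm:moment}]
Replacing $W_n$ by $-W_n$ if necessary, assume $\E x_{12}^3\ge0$. Let $m=\lfloor l/3\rfloor$, and let $\Upsilon=n^{-m}\sum_\varkappa x_\varkappa$, the sum being over all $2m$-cycles. Then $\E\Upsilon^2\le1$, and every term in the expansion of $\E\,\Xi_l(A)^2\Upsilon$ is nonnegative. For a path $\gamma$ of length $l$, let $\mathcal N$ be the number of paths $\gamma'$ of length $l$ such that $\gamma\triangle\gamma'$ is a $2m$-cycle. These paths have the same endpoints as $\gamma$. By the Cauchy--Schwarz inequality,
\[
\E\,\Xi_l(A)^4\ge\big(\E\,\Xi_l(A)^2\Upsilon\big)^2\ge(n^{-m}\mathcal N)^2 .
\]

Let $2\le j\le m$. Remove from $\gamma$ a collection of $j$ segments with $m$ edges in total, leaving $j+1$ pieces with at least one edge each. This can be done in $\binom{m-1}{j-1}\binom{l-m-1}j$ ways. The $2j$ cut points carry two matchings. The matching $\pi_1$ joins the ends of each removed segment. The matching $\pi_2$ joins the ends of each inner piece, and it joins the first cut point to the last.

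There are at least $(2j-3)!!$ matchings $\pi$ such that $\pi\cup\pi_1$ and $\pi\cup\pi_2$ are both single cycles. Indeed, build $\pi$ one pair at a time. When $2i\ge4$ points are free, a given free point has at least $2i-3$ partners that close no cycle in either union. The last pair closes both cycles.

Realize the pairs of $\pi$ by paths with $m$ edges in total, whose interior vertices are distinct and outside $\gamma$. There are $\binom{m-1}{j-1}(n-l-1)_{m-j}$ ways to do so. No new edge lies in $\gamma$, since cut points adjacent in $\gamma$ are matched by $\pi_1$ or $\pi_2$. Each choice gives a different path $\gamma'$ counted by $\mathcal N$. Using $\binom ab\ge(a/b)^b$ and $(2j-3)!!\ge(j/e)^j/j$, we obtain
\[
n^{-m}\mathcal N\ge l^{-2}\Big(\frac{m^3}{e\,nj^2}\Big)^je^{-Cl^2/n}.
\]
Take $j=\lfloor m^{3/2}/(e\sqrt n)\rfloor$. The hypotheses give $j\to\infty$, $j\le m$ and $l^2/n=o(j)$. So $n^{-m}\mathcal N\ge l^{-2}e^{j/2}$ for large $n$, which proves the inequality. The last assertion follows because $\Phi_{n,l}(1,1)=\Xi_l(A^{1,1})$ and $|A^{1,1}|^2\to2$.
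\end{proof}

\end{document}
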